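# Exact Certified Robustness for Any Number of Sub-Inputs via Partitioned Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Smoothing (RS) certifies arbitrary classifiers, but at a fixed total noise level its $\ell_2$ radius decays like $1/\sqrt d$ in dimension $d$. Dual Randomized Smoothing (DRS) of Xia et al. (2024) responds by smoothing two halves of the input separately and adding their class probabilities. This paper determines the exact certified radius for any number $k$ of sub-inputs, any number of labels and any Gaussian noise levels. We show that the multi-class DRS formula is not tight and can be unsound. Adding probits instead of probabilities always certifies at least that formula, and strictly more with three or more labels. On equally confident sub-inputs it gains a factor $\sqrt k$ over RS, which is optimal among label-symmetric rules. For the original rule we solve the $k$-partition problem left open by Xia et al. Its exact radius has a fully polynomial approximation scheme. Computing it to high precision takes polynomial time for top-label certificates with equal variances, and is NP-hard with unequal variances or with three labels.

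## 1 Introduction

Small perturbations of an input can change the prediction of a neural network. A certified defense proves that this cannot happen within a stated radius. Randomized Smoothing (RS) gives such a proof for any base classifier by voting over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019).

However, if the total noise magnitude and the confidence of the vote are fixed, the radius of RS decreases like $1/\sqrt d$ (Wu et al., 2021). Xia et al. (2024) proposed Dual Randomized Smoothing (DRS), which smooths two disjoint sub-images and adds the two probability vectors. When both halves are as confident as the full image, its top-label certificate gains a factor $\sqrt2$.

Their analysis stops at two parts. For $k>2$ their Appendix A.3 reaches a non-convex problem and leaves it unsolved. It also remains to be seen whether adding probabilities is the best way to combine the parts. We answer both questions. Our contributions are as follows:

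- **A stronger certificate.** We give a probit rule whose exact radius has a closed form for every $k$. For $k=2$, with the same base classifiers and noise, it certifies the same label as DRS with at least the radius claimed for DRS. With three or more labels the gain is strict, and it is unbounded as the number of labels grows (Theorem 2, Section 5).
- **Optimality.** No label-symmetric rule exceeds the resulting $\sqrt k$ gain, and no noise distribution improves the rate $\sqrt{k/d}$ (Theorem 4).
- **A solution of the $k$-partition problem.** For the original rule we find the exact radius, a closed-form bound, and the sharp range of the gain over RS (Theorems 3 and 5). We then classify the complexity of computing the radius (Theorem 6).

## 2 Related Work

**Randomized smoothing.** Cohen et al. (2019) proved the tight Gaussian certificate, and Salman et al. (2019) recast it as a Lipschitz property. Kumar et al. (2020), Blum et al. (2020) and Wu et al. (2021) proved dimension-dependent limits. Our bound for general noise adapts the half-space arguments of this literature. Li et al. (2022) enlarge the radius with statistics from a second noise distribution. We use only the class probabilities that DRS uses.

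**Certified defense with several classifiers.** The closest work is Xia et al. (2024). Hammoudeh & Lowd (2023) vote over disjoint feature sets against sparse attacks. Schuchardt et al. (2023) view an attack on many smoothed outputs as a budget allocation problem, as we do for one aggregated output. Yang et al. (2024) bound the radius of late-fusion models by per-modality margins and Lipschitz constants, and the soundness half of Theorem 2(a) is an argument of that kind. Adding probits is the classical method of Stouffer et al. (1949) for combining tests.

**Non-convex allocation.** Udell & Boyd (2014) and Srivastava & Bullo (2014) study hardness and approximation for sums of sigmoids. In our problem the curves are fixed by the Gaussian distribution and carry no weights, so hardness needs its own construction. We borrow three standard ideas: knapsack rounding, Maxwell's equal-area rule, and the fact that an optimum has at most one coordinate of the wrong curvature (see Ginsberg, 1974).

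## 3 Preliminary

### 3.1 Randomized Smoothing

Let $\mathcal Y$ be a finite label set. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. All norms are Euclidean.

**Theorem 1** (Cohen et al., 2019; Salman et al., 2019). *Let $f:\mathbb R^d\to\mathcal Y$ be a measurable, possibly random, classifier and let $\varepsilon\sim\mathcal N(0,\sigma^2I)$. For each label $c$ whose probability is neither $0$ nor $1$, the map $x\mapsto\Phi^{-1}(\mathbb P(f(x+\varepsilon)=c))$ is $1/\sigma$-Lipschitz.*

If $p_A$ and $p_B$ are the two largest class probabilities, this gives the RS radius
$$R'=\tfrac\sigma2\left(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\right).$$
At unit total noise, $\sigma=1/\sqrt d$, it is of order $1/\sqrt d$.

### 3.2 Dual Randomized Smoothing

Split $x$ into $k$ disjoint blocks $x^j\in\mathbb R^{d_j}$. Block $j$ has a base classifier $f^j$ and noise $\varepsilon^j\sim\mathcal N(0,\sigma_j^2I)$. Write
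$$p^j_c=\mathbb P\left(f^j(x^j+\varepsilon^j)=c\right),\qquad z^j_c=\Phi^{-1}(p^j_c).$$
We call the array $(p^j_c)$ the *profile* at $x$. We assume its entries are positive, so that the probits $z_c^j$ are finite.

A *rule* maps each profile to a label or abstains. It is *symmetric* if it commutes with permutations of the labels. Every $\arg\max$ below abstains on ties. Suppose a rule outputs $A$ at a profile. Its *exact radius* there is the largest $R$ such that it outputs $A$ at $x+\delta$ for all $\|\delta\|<R$ and all base classifiers with that profile at $x$. No certificate based on the profile can exceed this radius.

DRS is the case $k=2$, $\sigma_j=\sigma$ of the *sum rule*
$$g(x)=\arg\max_c\sum_jp^j_c.$$
Let $A$ and $B$ be its top and runner-up labels, and define
$$R_{\rm DRS}=\frac\sigma{\sqrt k}\Big(\sum_jz^j_A-k\,\Phi^{-1}(\tilde p/k)\Big),\qquad \tilde p=\frac12\sum_j(p^j_A+p^j_B).\tag{1}$$
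The main theorem of Xia et al. (2024, Theorem 2) asserts that (1) is a certified radius of $g$ for $k=2$. This is correct for two labels, which is the form used in their experiments. Section 5 gives a counterexample with many labels.

## 4 Certified Robustness via Partitioned Randomized Smoothing

We introduce the *probit rule*
$$h(x)=\arg\max_c\sum_j\sigma_jz^j_c .$$
For a label $A$ and a competitor $c$, define the vector $r_c\in\mathbb R^k$ of signed block radii by
$$r^j_c=\tfrac{\sigma_j}2\,(z^j_A-z^j_c).$$
By Theorem 1, $r_c^j$ is 1-Lipschitz in $x^j$. The blocks are disjoint, so $r_c$ is 1-Lipschitz in $x$.

**Theorem 2.** *Let $k$ and $\mathcal Y$ be arbitrary.*

*(a) If $h(x)=A$, the exact radius of $h$ is*
$$R_h=\min_{c\ne A}\ \frac1{2\sqrt k}\sum_j\sigma_j\left(\Phi^{-1}(p^j_A)-\Phi^{-1}(p^j_c)\right).\tag{2}$$

*(b) Suppose all $\sigma_j=\sigma$, $g(x)=A$ and $R_{\rm DRS}>0$. Then $h(x)=A$ and $R_h\ge R_{\rm DRS}$. The inequality is strict if $|\mathcal Y|\ge3$.*

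**Theorem 3.** *Suppose $g(x)=A$, and put $a_j=z^j_A$.*

*(a) The exact radius of $g$ is $R_g=\min_{c\ne A}R_c$, where*
$$R_c^2=\min\Big\{\sum_j\sigma_j^2t_j^2\ :\ t\in\mathbb R^k,\ \sum_j\Phi(z^j_A-t_j)\le\sum_j\Phi(z^j_c+t_j)\Big\}.\tag{3}$$

*(b) Define the top-label radius by*
$$R_{\rm top}^2=\min\Big\{\sum_j\sigma_j^2(a_j-u_j)^2\ :\ \sum_j\Phi(u_j)\le k/2\Big\}.\tag{4}$$
*Then*
$$R_g\ \ge\ R_{\rm top}\ \ge\ \min_{S\subseteq\{1,\dots,k\},\ |S|>k/2}\ \frac{\sum_{j\in S}a_j}{\big(\sum_{j\in S}\sigma_j^{-2}\big)^{1/2}}.\tag{5}$$
*The first inequality is an equality for two labels. The second is an equality when $k\le2$ and its right side is nonnegative.*

Theorem 2 shows that every guarantee claimed for DRS holds for the probit rule, without retraining. Theorem 3 covers the unchanged classifier. For $k=2$ and equal variances, (5) recovers the top-label radius $\sigma(a_1+a_2)/\sqrt2$ of Xia et al. For equal variances and any $k$, the last minimum in (5) is found by sorting the $a_j$.

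Both proofs use the worst-case classifier of Cohen et al. (2019) in each block.

**Lemma 1.** *Fix a profile and labels $A\ne c$. There are base classifiers with this profile at $x$ such that, for every $t\in\mathbb R^k$, the shift $\delta^j=\sigma_jt_je_1$ changes $(z^j_A,z^j_c)$ into $(z^j_A-t_j,\ z^j_c+t_j)$.*

*Proof.* For an input $y$ to block $j$, put $\xi=\langle y-x^j,e_1\rangle/\sigma_j$. Output $A$ if $\xi\le z^j_A$ and $c$ if $\xi>-z^j_c$. These regions are disjoint because $p^j_A+p^j_c\le1$. Divide the interval between them among the other labels according to their probabilities. After the shift, $\xi\sim\mathcal N(t_j,1)$. ∎

**Proof of Theorem 2.** (a) The rule outputs $A$ exactly when $\sum_jr^j_c>0$ for all $c\neq A$. This sum is $\sqrt k$-Lipschitz, so (2) is a certified radius. Conversely, take a minimizing $c$ and apply Lemma 1 with $\sigma_jt_j=R_h/\sqrt k$. The shift has norm $R_h$ and makes the sum zero.

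(b) For $s,m\ge0$ we have
$$\Phi(-s+m)+\Phi(-s-m)\ge2\Phi(-s).$$
Indeed, equality holds at $m=0$, and the derivative of the left side in $m$ is $\phi(m-s)-\phi(m+s)\ge0$. The inequality is strict if $s,m>0$.

Fix $c\ne A$. Take $m=|z^j_A-z^j_c|/2$ and $s=-(z^j_A+z^j_c)/2$, which is nonnegative because $p_A^j+p_c^j\le 1$. This gives the first step in
$$\sum_j\frac{z^j_A+z^j_c}2\ \le\ \sum_j\Phi^{-1}\Big(\frac{p^j_A+p^j_c}2\Big)\ \le\ k\,\Phi^{-1}(\tilde p/k).\tag{6}$$
The second step uses the concavity of $\Phi^{-1}$ on $(0,\frac12]$ and $\sum_jp^j_c\le\sum_jp^j_B$. Subtracting (6) from $\sum_jz^j_A$ yields $k^{-1/2}\sum_jr^j_c\ge R_{\rm DRS}>0$ for every $c\ne A$. Hence $h(x)=A$ and $R_h\ge R_{\rm DRS}$.

With three or more labels, $s>0$ in every block. Since $g(x)=A$, some block has $m>0$. The first step of (6) is then strict. ∎

**Proof of Theorem 3.** (a) Suppose $c$ ties with or beats $A$ at $x+\delta$. By Theorem 1, $t_j=\|\delta^j\|/\sigma_j$ is feasible in (3), so $\|\delta\|\ge R_c$. Conversely, Lemma 1 realizes a minimizer of (3) by a shift of norm $R_c$.

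(b) We have $\Phi(z^j_c+t_j)\le1-\Phi(a_j-t_j)$, with equality for two labels. Substituting $u=a-t$ proves the claims about the first inequality.

For the second, by continuity it suffices to consider $u$ with $\sum_j\Phi(u_j)<k/2$. Let $[v]_\theta$ denote $v$ clipped to $[-\theta,\theta]$. Then
$$\Phi(v)-\tfrac12=\int_0^\infty[v]_\theta\ \theta\phi(\theta)\,d\theta ,$$
since both sides vanish at $0$ and have derivative $\phi(v)$. Hence $\sum_j[u_j]_\theta<0$ for some $\theta>0$.

Put $S=\{j:u_j<\theta\}$. Terms outside $S$ equal $\theta$ and terms in $S$ are at least $-\theta$, so $|S|>k/2$. Also $\sum_{j\in S}u_j\le\sum_{j\in S}[u_j]_\theta<0$. By Cauchy–Schwarz,
$$\sum_{j\in S}a_j<\sum_{j\in S}(a_j-u_j)\le\Big(\sum_j\sigma_j^2(a_j-u_j)^2\Big)^{1/2}\Big(\sum_{j\in S}\sigma_j^{-2}\Big)^{1/2}.$$
For $k\le2$, the constraint in (4) is the half-space $\sum_ju_j\le0$, and the bound is the weighted distance to it. ∎

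### 4.1 Analysis of the Upper Bound

We next ask whether another rule or another noise can do better. Call a profile *unanimous* if all blocks have the same probability vector and the same $\sigma$. There (2) equals $\sqrt k\,R'$.

**Theorem 4.**

*(a) A symmetric rule that outputs $A$ has exact radius at most $\bar R=\min_{c\ne A}\|r_c\|$. In particular, $h$ is optimal at every unanimous profile with a unique top label.*

*(b) Take two labels and equal variances. Any rule that certifies the top label with radius $\sqrt k\,R'$ at all such profiles agrees with $h$ wherever $h$ does not abstain.*

*(c) One symmetric rule outputs $A$ with radius at least $\bar R/\sqrt2$ whenever all $r_c$, $c\ne A$, are nonzero and entrywise nonnegative. For two labels and $k\ge2$, no rule achieves a larger constant.*

*(d) Replace the Gaussians by arbitrary additive noises with $\mathbb E\|\varepsilon^j\|^2\le\sigma^2d_j$. For two labels with all $p^j_A=p\in(\frac12,1)$, every symmetric rule has exact radius at most $2\sigma\sqrt{k/(1-p)}$.*

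At $\sigma=1/\sqrt d$ and fixed $p$, Theorem 2 and part (d) show that the optimal radius is $\Theta(\sqrt{k/d})$. Part (c) handles blocks that agree on the label but differ in confidence.

*Proof.* (a) Apply Lemma 1 with $\sigma_jt_j=r^j_c$. The shift has norm $\|r_c\|$. The new profile is invariant under exchanging $A$ and $c$, so a symmetric rule cannot output $A$ there.

(b) A two-label profile is determined by $u=(z^j_A)_j$. By Lemma 1, moving it to $u'$ takes a shift of norm $\sigma\|u-u'\|$. So the rule must output $A$ on each open ball with center $(a,\dots,a)$ and radius $a\sqrt k$, for $a>0$. This ball is $\{u:\|u\|^2<2a\sum_ju_j\}$, and the union over $a$ is $\{u:\sum_ju_j>0\}$. The same argument applies to the other label.

(c) Write $r^\pm$ for the positive and negative parts of $r$. Output $A$ if $\|r_c^+\|>\|r_c^-\|$ for all $c\ne A$, and abstain if no label qualifies. At most one label qualifies, because exchanging $A$ and $c$ negates $r_c$. Since
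$$\|r^+-\tilde r^+\|^2+\|r^--\tilde r^-\|^2\le\|r-\tilde r\|^2,$$
the function $\|r^+\|-\|r^-\|$ is $\sqrt2$-Lipschitz. This gives the radius.

For sharpness, take the two-label profiles $r=e_1$ and $r=-e_2$. They require opposite labels, and each has $\bar R=1$. By Lemma 1, each reaches their midpoint by a shift of norm $1/\sqrt2$.

(d) In each block, some noise coordinate $\xi$ has $\mathbb E\xi^2\le\sigma^2$. Put $T=\sigma/\sqrt{1-p}$, so that $\mathbb P(|\xi|\ge T)\le1-p$. Test whether this coordinate of the input exceeds its value at $x$ by at most $T$. The test passes with probability $\beta_0\ge p$ at $x$, and with probability $\beta_1\le1-p$ after a shift by $2T$.

The affine map sending $\beta_0$ to $p$ and $\beta_1$ to $\frac12$ has slope in $(0,\frac12]$. Its value at $1$ is at most $p+(1-\beta_0)\le1$, and its value at $0$ is at least $\frac12-\beta_1\ge0$. Output $A$ with these two probabilities when the test passes and fails, respectively. A shift of norm $2T\sqrt k$ then makes every probability $\frac12$, and a symmetric rule must abstain. ∎

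The sum rule attains the optimal gain for all $k$ only below a sharp confidence threshold. Define
$$\psi(u)=\int_0^ue^{-v^2/2}\,dv,\qquad a^*=\inf_{u>0}\frac{u^2}{2(u-\psi(u))}.$$
Numerically, $a^*\approx2.46$ and $\Phi(a^*)\approx0.993$.

**Theorem 5.** *At a unanimous two-label profile with top probability $p>\frac12$,*
$$\sqrt{\lfloor k/2\rfloor+1}\ \le\ R_g/R'\ \le\ \sqrt k .$$
*For each $k$, the ratio tends to the lower bound as $p\to1$. It equals $\sqrt k$ for every $k$ if and only if $p\le\Phi(a^*)$.*

The proof is in Appendix A.1. The two bounds coincide only for $k\le2$, so this loss does not appear in DRS.

### 4.2 Implementation and Complexity

The radius (2) is explicit, whereas (3) and (4) are non-convex programs. The next theorem settles their cost. Its input is a rational profile and rational $\sigma_j$, and $\eta\in(0,1)$ is the accuracy.

**Theorem 6.**

*(a) A number in $[(1-\eta)R_g,\ R_g]$ can be computed with a number of operations polynomial in the input length and $1/\eta$. An operation is an arithmetic step, a square root, or an evaluation of $\Phi$ or $\Phi^{-1}$.*

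*(b) For equal variances, $R_{\rm top}$ can be computed within $\eta$ in bit complexity polynomial in the input length and $\log(1/\eta)$. This includes $R_g$ for two labels.*

*(c) Unless $\mathrm P=\mathrm{NP}$, no algorithm with the running time in (b) computes $R_g$ within $\eta$ for two labels with unequal variances. The same holds for three labels with equal variances.*

The proofs are in Appendices A.2–A.4. In practice the profile is estimated by sampling.

> **Algorithm 1: Certification for a rule fixed in advance ($h$ or $g$)**
>
> 1. Choose a candidate label $A$ from a pilot sample.
> 2. Draw fresh noisy samples in every block.
> 3. Compute one-sided Clopper–Pearson bounds $\underline p^j_A$ and $\overline p^j_c$ for $c\ne A$, each at level $\alpha/(k|\mathcal Y|)$.
> 4. Insert them in (2) for $h$, or compute a lower bound from (3) or (5) for $g$.
> 5. Return $A$ and this radius if it is positive. Otherwise abstain.

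The soundness proofs use only lower bounds on $p_A^j$ and upper bounds on $p_c^j$. By a union bound, the algorithm returns a false certificate with probability at most $\alpha$. We read $\Phi^{-1}(0)$ as $-\infty$ and $\Phi^{-1}(1)$ as $+\infty$. A block with no votes for $A$ thus makes (2) vacuous, as it does (1), while (3) can remain positive.

## 5 Numerical Results

These examples evaluate the formulas at $\sigma=1$. We trained no models.

**Size of the improvement.** Table 1 lists unanimous profiles. For $k=2$ these have $R_g=R_h$. Indeed, both block margins in (3) are the same odd increasing function of $u_j=(z_A-z_c)/2-t_j$, so the constraint is $u_1+u_2\le0$.

*Table 1: Radii at unanimous profiles.*

| $(p_A,p_B)$ | RS | DRS formula (1), $k=2$ | $R_h$, $k=2$ | $R_h$, $k=4$ |
|---|---|---|---|---|
| (0.9, 0.02) | 1.67 | 1.95 | 2.36 | 3.34 |
| (0.7, 0.05) | 1.08 | 1.19 | 1.53 | 2.17 |
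| (0.5, 0.01) | 1.16 | 0.93 | 1.64 | 2.33 |

The ratio is unbounded already for $k=2$. Let $p_A=\frac12$ and spread the remaining mass evenly over the other labels. Then $R_{\rm DRS}\le\sqrt2\,\Phi^{-1}(3/4)<1$, while $R_g=R_h\sim\sqrt{\ln|\mathcal Y|}$.

**The multi-class DRS formula can be unsound.** Take $k=2$ and 1000 labels. Let $p^1_A=p^2_A=0.01$, $p^1_B=0.018$ and $p^2_B=10^{-6}$, with the remaining mass spread evenly. Then $A$ is the top label, $B$ is the runner-up, and $R_{\rm DRS}>0.027$.

Apply Lemma 1 with $t=(0.025,\,0.009)$, a shift of norm less than $0.0266$. The total for $A$ falls below $0.01912$ and the total for $B$ rises above $0.01913$. So $g$ changes its prediction inside the claimed radius. The earlier derivation treats $\Phi^{-1}$ as convex on $[0,1]$, although it is concave on $(0,\frac12]$.

## 6 Conclusion

We determined the exact certified radius of partitioned smoothing for any number of blocks, labels and Gaussian noise levels. The probit rule dominates the radius claimed for DRS and attains the optimal gain $\sqrt k$ at unanimous profiles. For the sum rule, we identified when that gain survives and when its radius can be computed efficiently. As in Xia et al. (2024), comparisons across $k$ hold the block confidences fixed. Smaller blocks may be harder to classify, so the best $k$ for a given dataset remains an empirical question.

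## References

- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- W. Ginsberg. The multiplant firm with increasing returns to scale. *Journal of Economic Theory*, 1974.
- Z. Hammoudeh, D. Lowd. Provable robustness against a union of $\ell_0$ adversarial attacks. arXiv:2302.11628, 2023.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- L. Li, J. Zhang, T. Xie, B. Li. Double sampling randomized smoothing. *ICML*, 2022.
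- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- J. Schuchardt, T. Wollschläger, A. Bojchevski, S. Günnemann. Localized randomized smoothing for collective robustness certification. *ICLR*, 2023.
- V. Srivastava, F. Bullo. Knapsack problems with sigmoid utilities: Approximation algorithms via hybrid optimization. *European Journal of Operational Research*, 236:488–498, 2014.
- S. Stouffer et al. *The American Soldier*, Vol. 1. Princeton University Press, 1949.
- M. Udell, S. Boyd. Maximizing a sum of sigmoids. Working draft, 2014.
- Y. Wu, A. Bojchevski, A. Kuvshinov, S. Günnemann. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.
- S. Xia, Y. Yu, X. Jiang, H. Ding. Mitigating the curse of dimensionality for certified robustness via dual randomized smoothing. *ICLR*, 2024. arXiv:2404.09586.
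- Z. Yang, Y. Wei, C. Liang, D. Hu. Quantifying and enhancing multi-modal robustness with modality preference. *ICLR*, 2024.

## A Appendix

### A.1 Proof of Theorem 5

Scale to $\sigma=1$ and put $a=\Phi^{-1}(p)=R'$. The two bounds follow from (5) and Theorem 4(a).

Let $n=\lfloor k/2\rfloor+1$ and choose $y$ with $n\Phi(-y)=\frac12$. Set $n$ coordinates of $u$ to $-y$ and the rest to $a$. Then $\sum_j\Phi(u_j)\le\frac12+k-n\le k/2$. So $R_g/R'\le\sqrt n\,(a+y)/a$, which tends to $\sqrt n$ as $p\to1$.

The constraint in (4) is equivalent to $\sum_j\psi(u_j)\le0$. Suppose $a\le a^*$. Then $v^2-2av\ge-2a\psi(v)$ for all real $v$. For $v>0$ this is the definition of $a^*$, and for $v\le0$ it follows from $v\le\psi(v)$. Hence every feasible $u$ satisfies
$$\sum_j(a-u_j)^2-ka^2\ \ge\ -2a\sum_j\psi(u_j)\ \ge\ 0 .$$

Suppose instead that $a>a^*$. Choose $v>0$ with $v^2-2av+2a\psi(v)<0$. For large $k$, take $u=(v,-y,\dots,-y)$ with $(k-1)\psi(y)=\psi(v)$. This point is feasible. As $k\to\infty$, we have $(k-1)y\to\psi(v)$ and $(k-1)y^2\to0$. Therefore
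$$\sum_j(a-u_j)^2-ka^2\ \to\ v^2-2av+2a\psi(v)<0.\qquad∎$$

### A.2 Proof of Theorem 6(a)

Fix $c$ and put $G_j(t)=\Phi(z^j_c+t)-\Phi(z^j_A-t)$. This function is increasing with slope below $1$, and the constraint in (3) is $\sum_jG_j(t_j)\ge0$.

Consider equal budgets $t_j=\tau/\sigma_j$. They are infeasible at $\tau=k^{-1}(\min_j\sigma_j)\sum_j(p^j_A-p^j_c)$ and feasible once $\tau\ge\max_jr^j_c$. Polynomially many doublings therefore find an infeasible $\tau$ for which $2\tau$ is feasible. By monotonicity, $\tau\le R_c\le2\sqrt k\,\tau$.

Put $\beta=\eta\tau^2/k$. Let $n^*$ be the least value of $\sum_jn_j$ over nonnegative integers for which $t_j=\sqrt{n_j\beta}/\sigma_j$ is feasible. Rounding an optimal allocation upward gives
$$(n^*-k)\beta\le R_c^2\le n^*\beta .$$
In particular $n^*\le4k^2/\eta+k$. We find $n^*$ as the first $n$ with $V_k(n)\ge0$ in the recursion
$$V_0\equiv0,\qquad V_j(n)=\max_{0\le i\le n}\left\{V_{j-1}(n-i)+G_j\big(\sqrt{i\beta}/\sigma_j\big)\right\}.$$
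Finally, $(n^*-k)\beta\ge R_c^2-\eta\tau^2\ge(1-\eta)R_c^2$. Return the minimum over $c$ of $\sqrt{(n^*-k)\beta}$. ∎

### A.3 Proof of Theorem 6(b)

Scale to $\sigma=1$. We need the distance $R$ from $a$ to $K=\{u:\sum_j\Phi(u_j)\le k/2\}$. We construct polynomially many polynomial curves, one of which passes near an optimum, and then optimize along each.

Distance is 1-Lipschitz, so we may round $a$ to a rational vector. Sort it so that $a_1\le\dots\le a_k$, and let $W=\lceil2\|a\|\rceil+1$. This number is polynomial in the input length, because $\Phi^{-1}(p)^2\le2\ln(1/\min\{p,1-p\})$. Since $0\in K$, every nearest point lies in $[-W,W]^k$.

**Step 1: structure of a nearest point.** The set $K$ is permutation invariant. By the rearrangement inequality, some nearest point $u$ has $u_1\le\dots\le u_k$. The constraint gradient never vanishes, so there is $\lambda\ge0$ with
$$\Lambda_j(u_j)=\lambda\ \text{ for all }j,\qquad \Lambda_j(v)=\frac{a_j-v}{\phi(v)} .$$
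Put $q_j(v)=v^2-a_jv+1$, so that $\Lambda_j'=-q_j/\phi$. The Hessian of $\frac12\|a-u\|^2+\lambda\sum_j\Phi(u_j)$ is diagonal, with entries
$$1-\lambda u_j\phi(u_j)=q_j(u_j).$$
At most one entry is negative. Otherwise a nonzero tangent vector supported on two negative entries would violate the second-order necessary condition.

The set $\{v:\lambda v\phi(v)>1\}$ is empty or an interval containing $1$. Hence there is a *pivot* $i$ such that $q_j(u_j)\ge0$ for $j\ne i$, $u_j\le1$ for $j<i$, and $u_j\ge1$ for $j>i$.

Let $\gamma_j^-\le\gamma_j^+$ be the real parts of the roots of $q_j$. We define two *branches* $\mathcal B_j^\pm$, each with a *default value*:

- If $a_j>2$, the roots are real and lie on opposite sides of $1$. Let $\mathcal B^-_j=(-\infty,\gamma^-_j]$ and $\mathcal B^+_j=[\gamma^+_j,\infty)$, with defaults $\gamma_j^-$ and $\gamma_j^+$.
- If $a_j\le2$, let both branches be the leftmost maximal interval on which $\Lambda_j$ decreases, with default $\gamma_j^-$. This interval contains $(-\infty,a_j]$, and hence $u_j$.

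Then $u_j\in\mathcal B^-_j$ for $j<i$ and $u_j\in\mathcal B^+_j$ for $j>i$. On each branch $\Lambda_j$ is injective. A point of a branch that is within $\nu$ of a root of $q_j$ is within $\nu$ of the default.

**Step 2: polynomial charts for the inverse of $\Lambda_j$.** Fix a rational $\nu$ within a factor two below $\eta\,\phi(W+2)/(3\sqrt k)$. Then $\log(1/\nu)$ is polynomial.

Let $v\in[-W,W]$ be rational and not a root of $q_j$. Choose a rational $\varrho$ within a factor two below
$$\tfrac1{20}\min\left\{\tfrac1{W+1},\ \operatorname{dist}(v,\text{complex roots of }q_j)\right\}.$$
On the complex disc $|y-v|\le\varrho$, factoring $q_j$ gives
$$\left|\frac{\Lambda_j'(y)}{\Lambda_j'(v)}-1\right|=\left|\frac{q_j(y)}{q_j(v)}\,e^{(y^2-v^2)/2}-1\right|\le e^{3/20}-1<\frac15 .$$
Put $\ell=\varrho|\Lambda_j'(v)|$. By Rouché's theorem, $\Lambda_j$ has a holomorphic inverse on $|\lambda-\Lambda_j(v)|<4\ell/5$ with values in that disc. This inverse is real for real $\lambda$.

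Choose a rational interval $J$ within distance $3\ell/5$ of $\Lambda_j(v)$ whose interior contains all reals within $2\ell/5$ of $\Lambda_j(v)$. Its interior then contains $\Lambda_j([v-\varrho/3,v+\varrho/3])$. By Cauchy's estimates, the Taylor series of the inverse converges on $J$ with ratio at most $3/4$. So a rational polynomial $U$ of degree $O(\log(1/\nu))$ approximates the inverse within $\nu$ on $J$. We call $(J,U)$ a *chart centered at $v$*.

A chart is computable in polynomial time. In the variables $(y-v)/\varrho$ and $(\lambda-\Lambda_j(v))/(\varrho\Lambda_j'(v))$, the Taylor coefficients of $\Lambda_j$ are rational. We revert the series, rescale and round. For the centers used below, all scale factors have logarithms of polynomial size.

The points of $[-W,W]$ at distance at least $\nu$ from the roots are covered by $O(W^2+\log(1/\nu))$ intervals $[v-\varrho/3,v+\varrho/3]$. This holds because their lengths are of order $1/W$ away from the roots and proportional to the distance near them. Take the corresponding charts. Add two *constant charts* with $J=\mathbb R$, whose values are rationals within $\nu$ of $\gamma_j^\pm$.

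**Step 3: enumeration.** The endpoints of all the intervals $J$ cut the $\lambda$-axis into polynomially many closed intervals $I$. For each $I$ and each branch, select a chart centered in that branch with $J\supseteq I$. If there is none, select the constant chart of the branch's default.

Enumerate $I$, the pivot $i$, and a chart of block $i$ with $J\supseteq I$. Use the selected charts of $\mathcal B_j^-$ for $j<i$ and of $\mathcal B_j^+$ for $j>i$. This gives polynomially many polynomial curves $\mathbf U:I\to[-W-1,W+1]^k$.

One of them is within $2\nu$ of $u$ in every coordinate at the true $\lambda$. To see this, take $I\ni\lambda$ and the true pivot, and let $j\ne i$. If a centered chart was selected, its local inverse stays in the branch and so equals $u_j$ by injectivity. Otherwise the covering property puts $u_j$ within $\nu$ of a root, and so within $\nu$ of the default. For the pivot we try every chart, including one that covers $u_i$ or is constant near it.

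**Step 4: optimization.** Let $\tilde\Phi$ be a rational polynomial within $\nu$ of $\Phi$ on $[-W-1,W+1]$. A rounded Taylor polynomial of degree $O(W^2+\log(1/\nu))$ suffices. On each curve, minimize $\|a-\mathbf U(\lambda)\|^2$ subject to
$$\sum_j\tilde\Phi(\mathbf U_j(\lambda))\le k/2+2k\nu .$$
This is a univariate polynomial problem, which real root isolation solves to the needed precision in polynomial time. Let $\hat R^2$ be the least value over all curves.

The point found in Step 3 satisfies this constraint, since $\phi<\frac12$. So $\hat R\le R+2\nu\sqrt k\le R+\eta$. Conversely, every accepted point has $\sum_j\Phi(\mathbf U_j)\le k/2+3k\nu$. Lowering each coordinate by $3\nu/\phi(W+2)\le\eta/\sqrt k$ moves it into $K$. So $R\le\hat R+\eta$. Rescaling $\eta$ absorbs the rounding errors and the factor $\sigma$. ∎

### A.4 Proof of Theorem 6(c)

We build blocks that have two equally good attacks, so that choosing between them encodes a partition problem.

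**Step 1: notation.** Describe a block by $(m,s,\sigma)$, where $z_A=m-s$ and $z_B=-m-s$. Put
$$F_s(u)=\tfrac12\left(\Phi(u-s)+\Phi(u+s)-1\right).$$
This function is odd, increasing and 1-Lipschitz. With $u_j=m_j-t_j$, program (3) becomes
$$R_B^2=\min\Big\{\sum_j\sigma_j^2(m_j-u_j)^2\ :\ \sum_jF_{s_j}(u_j)\le0\Big\}.\tag{7}$$
For one block, define
$$L(u)=\sigma^2(m-u)^2+2F_s(u),\qquad H(u)=u+F_s'(u)/\sigma^2 .$$
Then $L'=2\sigma^2(H-m)$ and $H'=1-\chi_s/\sigma^2$. Here $\chi(u)=u\phi(u)$ and $\chi_s(u)=\frac12(\chi(u-s)+\chi(u+s))$.

The function $\chi$ has its unique maximum at $1$ and is strictly concave on $(0,\sqrt3)$. Also $\chi_s\to\chi$ uniformly as $s\to0$. So there are constants $\gamma>0$ and $0<s_0<\min\{0.1,\Phi(-2-1/\gamma)\}$ such that, for $0\le s\le s_0$:

- $\chi_s\le\gamma<\chi_s(1)$ outside $(\frac12,\frac32)$;
- on $[\frac12,\frac32]$, $\chi_s(u)$ is strictly concave in $u$ and strictly decreasing in $s$.

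Thus $M(s)=\max_u\chi_s(u)$ is continuous and strictly decreasing on $[0,s_0]$. We use one of two families, indexed by $\tau$ near $0$:

- **Two labels:** $s=0$ and $\sigma^2=M(0)-\tau$.
- **Three labels:** $\sigma^2=M(s_1)$ and $s=s_1-\tau$, where $s_1\in(0,s_0)$ is fixed so that $\sigma$ is rational.

In both families, $\inf H'>0$ for $\tau<0$, and $H$ is strictly increasing for $\tau=0$. For $\tau>0$, $H$ increases, then decreases on a subinterval of $(\frac12,\frac32)$, then increases. Its derivative vanishes only at the two turning points.

**Step 2: blocks with two minimizers.** Let $\tau>0$ be small. For $m$ strictly between the two turning values of $H$, the function $L$ has exactly two local minima $u^-<u^+$, both nondegenerate. Moreover,
$$L(u^+)-L(u^-)=2\sigma^2\int_{u^-}^{u^+}(H-m)\,du .$$
As $m$ runs between the turning values, the integral goes from positive to negative, with derivative $-(u^+-u^-)$. So exactly one $m$ makes both minima global.

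The resulting triple $(u^-,u^+,m)$ solves
$$H(u^-)=m,\qquad H(u^+)=m,\qquad\int_{u^-}^{u^+}(H-m)\,du=0 .\tag{8}$$
The Jacobian determinant is $-H'(u^-)H'(u^+)(u^+-u^-)\ne0$, so the triple is smooth in $\tau$.

Define the *jump* $w(\tau)=F_s(u^+)-F_s(u^-)>0$. As $\tau\downarrow0$, the triple stays bounded and $H$ converges uniformly to a strictly increasing function. Hence $u^+-u^-\to0$ and $w(\tau)\to0$. It follows that $w'(\tau_1)\ne0$ for some small $\tau_1>0$.

Adding the equation "jump $=w$" to (8) therefore gives a system that is nonsingular near $\tau_1$. Its fourth unknown is $\sigma^2$ or $s$, according to the family. So every $w$ in some fixed rational interval $[w_0,w_0+\omega]$, with $w_0,\omega>0$, is the jump of a block. The system and its derivatives can be evaluated in time polynomial in the number of bits required. After shrinking the interval, Newton's method from a fixed rational starting point computes the block in such time.

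We also use *padding blocks*. These have a fixed small $\tau<0$ and $m=H(v)$ for some $|v|\le1$. Their function $L$ is strongly convex with minimizer $v$.

All these blocks form a compact family, their minima are nondegenerate, and $L$ grows quadratically at infinity. So there is a constant $\kappa>0$ such that all of them satisfy
$$L(u)\ge\min L+\kappa\operatorname{dist}(u,\arg\min L)^2 .\tag{9}$$

**Step 3: the reduction.** The following problem is NP-complete (Garey & Johnson, 1979, SP12). Given positive integers $b_1,\dots,b_{2n}$ with sum $2T$, decide whether some $n$ of them have sum $T$.

Put $\theta=\min\{\omega,w_0\}/(2T)$, $w_i=w_0+\theta b_i$ and $w^*=nw_0+\theta T$. For an index set $S$,
$$\sum_{i\in S}w_i-w^*=(|S|-n)w_0+\theta\Big(\sum_{i\in S}b_i-T\Big).\tag{10}$$
The last term has absolute value at most $w_0/2$. So (10) vanishes if $S$ is a solution, and has absolute value at least $\theta$ otherwise.

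Create $2n$ blocks with jumps $w_i$. Add $N=O(n)$ identical padding blocks, with $v\in[-1,1]$ chosen by bisection so that
$$\sum_{i=1}^{2n}F_{s_i}(u_i^-)+NF_s(v)=-w^* .$$
This is possible because $F_s([-1,1])$ is a fixed interval around $0$. Let $k=2n+N$ and $Q=\sum_j\min L_j$.

Each $m_j$ exceeds every minimizer of $L_j$, because $H(u)>u$. Hence $\sum_jF_{s_j}(m_j)>\sum_iw_i-w^*>0$. So $A$ beats $B$, and the constraint in (7) is active at an optimum. Therefore
$$R_B^2=\min\Big\{\sum_jL_j(u_j)\ :\ \sum_jF_{s_j}(u_j)=0\Big\}.$$
At a point of $\prod_j\arg\min L_j$, the constraint sum equals (10), where $S$ is the set of blocks placed at $u_i^+$. If the partition instance has a solution, then $R_B^2=Q$. If it has none, every point satisfying the constraint is at distance at least $\theta/\sqrt k$ from that product set. Then (9) gives $R_B^2\ge Q+\kappa\theta^2/k$.

**Step 4: the third label and rounding.** Every block has $m=H(u)$ for some $|u|\le\frac32$, so $|m|\le\frac32+1/\gamma$. In the three-label family, the third label therefore has probability
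$$\Phi(m+s)-\Phi(m-s)\le s_0<\Phi(-m-s)=p_B$$
in every block. Thus $g(x)=A$ and $R_g=R_B$ in both families.

Changing each probit by at most $\nu$ changes the radius in (3) by at most $\nu(\sum_j\sigma_j^2)^{1/2}$, as one sees by adding $\nu$ to each $t_j$. Changing each $\sigma_j$ by a factor in $[1-\nu,1+\nu]$ changes it by a factor in that interval. All probabilities and noise levels here are bounded away from zero, and $Q=O(k)$. Rounding the instance to polynomially many bits therefore preserves the gap. Approximating $R_g$ to polynomially many bits would then decide the partition instance. ∎
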